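\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}

\title{SignMuon: Conditional Stationarity\\from One Mean-Value Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stationarity bounds for signed optimizers are usually assembled from one descent inequality per iteration. We prove the conditional stationarity theorem for SignMuon, due to Mishra et al., by treating the whole run at once. Sliding every iterate toward its successor defines a function of one real variable, and one application of the mean value theorem to this function gives the bound. The proof is a single chain of four inequalities. It needs no preliminary lemma, integral, or compactness argument, and it keeps the original hypotheses and constants. We also give shorter proofs of the accompanying momentum and polar-solver bounds, with smaller constants.
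\end{abstract}

\section{Introduction}

One-bit communication makes distributed training cheaper, but a signed update need not point downhill. A guarantee for such a method has to weigh the progress from correct signs against the cost of incorrect signs and of curvature.

\citet{mishra2026} give such a guarantee for SignMuon, in which workers vote on the signs of their orthogonalized momenta. Their main result, Theorem~1, bounds a weighted average of expected gradient norms when the vote is sufficiently aligned with the gradient. Their proof derives a descent lemma by integration and a lemma on the conditional alignment of the vote. It combines them into an intermediate theorem, justifies the expectations by compactness, and then absorbs the relative error.

We replace this sequence by one calculation. Move each iterate a common fraction $u$ of the way to the next, and add the expected objective values. Between $u=0$ and $u=1$ the run shifts by one index, so the sum falls by at most the initial optimality gap. Its initial rate of decrease is the total alignment of the votes with the gradients. The mean value theorem compares these two quantities.

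The earlier proof is already short, so the saving is modest and lies in the structure of the argument. We use the same two elementary facts about Lipschitz gradients and wrong signs, but need no intermediate results. The theorem itself is that of Mishra et al.

We recall the update and state the theorem, then describe the two companion bounds. Appendix~\ref{app:main} contains the complete proof of the main theorem and depends on no other part of the appendix.

\section{Related work}

\paragraph{Sign methods and majority vote.}
The closest argument is that of \citet[Lemmas 8--9 and Theorem 10]{mishra2026}. Its pattern goes back to \citet{bernstein2018}, whose Lemma~E.1 turns a bound on gradient-weighted sign errors into a rate. \citet{safaryan2021} work with success probabilities instead. Both of these papers assume a quadratic upper bound on the objective and apply it at each step. The scalar sign inequality in our proof comes from this line of work. \citet{smirnova2026} exhibit a $4\times4$ gradient on which SignMuon ascends, so alignment is not automatic.

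\paragraph{Interpolation and momentum.}
Adding a quadratic before applying the mean value theorem is the textbook device behind Taylor's theorem. We apply it to a sum over the run. Gradients at interior points of a step also appear in nonsmooth optimization \citep{zhang2020}. The division of momentum error into drift and noise follows \citet{cutkosky2020}. For exact oracles, \citet{kovalev2025} obtains a drift term free of dimension factors by working in the dual norm, as we do.

\paragraph{Inexact polar solvers.}
\citet{qian2026} measure solver error by the loss in inner product with the momentum, and Mishra et al.\ bound this loss for the cubic iteration. Our proof of that bound uses a scalar inequality from the work of \citet{cheon2020} on homomorphic comparison. We include its short derivation.

\section{SignMuon}

The parameter is a matrix $W_t\in\R^{m\times n}$, and $d=mn$. We write $\langle A,B\rangle=\tr(A^\top B)$. The spectral, nuclear, Frobenius, and entrywise $\ell_1$ norms are $\|\cdot\|_{\op}$, $\|\cdot\|_\ast$, $\|\cdot\|_{\F}$, and $\|\cdot\|_1$. The first two are dual, so $\langle A,B\rangle\le\|A\|_\ast\|B\|_{\op}$.

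\subsection{Local signs and the vote}

Each of $M$ workers starts from $M_0^{(p)}=0$ and receives stochastic gradients $G_t^{(p)}$, which include any clipping or weight decay. For $0\le\beta<1$, the momenta and the vote are
\[
M_{t+1}^{(p)}=\beta M_t^{(p)}+(1-\beta)G_t^{(p)},\qquad
\bar S_t=\sign\Bigl(\sum_{p=1}^M\sign\bigl(U_t^{(p)}\bigr)\Bigr).
\]
Here $U_t^{(p)}$ is the Newton--Schulz approximation to the polar factor of $M_{t+1}^{(p)}$. Signs act entrywise, and $\sign(0)$ may be $+1$ or $0$.

\subsection{Normalization}

For a deterministic $W_0$ and deterministic steps $\eta_t>0$, the update is
\[
D_t=\bar S_t/\sqrt d,\qquad W_{t+1}=W_t-\eta_tD_t.
\]
The main theorem uses only that $\bar S_t$ is a random matrix with entries in $\{-1,0,1\}$. In particular, $\|D_t\|_{\op}\le\|D_t\|_{\F}\le1$.

\section{SignMuon theory}

\subsection{Stationarity under vote alignment}

Let $f$ be continuously differentiable, with $f\ge f^\ast>-\infty$ and
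\begin{equation}\label{eq:smooth}
\|\nabla f(W)-\nabla f(W')\|_\ast\le L_\ast\|W-W'\|_{\op}
\qquad\text{for all }W,W'.
\end{equation}
With $g_t=\nabla f(W_t)$, the stationarity measure and the weighted sign error are
\[
V_t=\frac{\|g_t\|_1}{\sqrt d},\qquad
e_t=\frac1{\sqrt d}\sum_{ij}|g_{t,ij}|\,
\Pr\bigl(\bar S_{t,ij}\ne\sign(g_{t,ij})\mid W_t\bigr).
\]
For a horizon $T\ge1$, put $A_T=\sum_{t<T}\eta_t$, $B_T=\sum_{t<T}\eta_t^2$, and $\Delta=f(W_0)-f^\ast$.

\begin{theorem}[Conditional stationarity; Mishra et al., Theorem 1]\label{thm:main}
Fix $0\le\rho<1$ and deterministic $\delta_t\ge0$. If $2\E e_t\le\rho\E V_t+\delta_t$ for every $t<T$, then
\[
\frac1{A_T}\sum_{t<T}\eta_t\E V_t
\le\frac1{1-\rho}\left[\frac{\Delta}{A_T}+\frac{L_\ast B_T}{2A_T}
+\frac{\sum_{t<T}\eta_t\delta_t}{A_T}\right].
\]
\end{theorem}

Appendix~\ref{app:main} proves this by constructing a function on $[0,1]$ that rises by at most $\Delta+L_\ast B_T/2$, while its slope is everywhere at least $\sum_{t<T}\eta_t\bigl((1-\rho)\E V_t-\delta_t\bigr)$. It also gives, for every step sequence, a run that attains equality with $\rho=0$ and $\delta_t=0$.

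\subsection{Momentum and solver error}

Mishra et al.\ complement Theorem~\ref{thm:main} with a solver bound. After $K$ cubic iterations on a rank-$r$ matrix scaled by $\alpha$, the inner-product loss is at most $r\alpha(2/3)^K$. Theorem~\ref{thm:ns} derives this bound, divided by Euler's number $\mathrm e$, from one factorization of the cubic.

They also prove a fixed-batch rate when the vote is aligned with the mean momentum, and then extend it to biased inputs and to several blocks. Theorem~\ref{thm:momentum} covers the three cases together. Its proof sums the error recursion without expanding it. For one block, it removes a factor $\sqrt{\min(m,n)}$ from their drift term.

\section{Conclusion}

The conditional SignMuon bound follows from the mean value theorem for one scalar function of the whole run. The same calculation supplies the optimization step of the momentum bound. Both results keep the alignment hypotheses of the original statements.

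\paragraph{Reproducibility statement.}
Appendix~\ref{app:proofs} proves all three theorems. No proof relies on a result from the cited papers or on numerical computation.

\paragraph{AI use statement.}
An AI system produced the proofs and the text of this paper.

\appendix

\section{SignMuon: proofs of the stationarity and solver bounds}
\label{app:proofs}

\subsection{Stationarity from one mean-value step}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first $T$ votes take finitely many values and determine the iterates, so all expectations below are finite sums. Define
\[
\Phi(u)=\frac{L_\ast B_T}{2}\,u^2-\sum_{t<T}\E f(W_t-u\eta_tD_t).
\]
At $u=1$ each iterate has become its successor, so $\Phi(1)-\Phi(0)=L_\ast B_T/2+f(W_0)-\E f(W_T)$. By the mean value theorem and $f\ge f^\ast$, some $u\in(0,1)$ satisfies
\begin{align}
\Delta+\frac{L_\ast B_T}{2}\ \ge\ \Phi'(u)
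&=\sum_{t<T}\eta_t\Bigl(\E\langle\nabla f(W_t-u\eta_tD_t),D_t\rangle+L_\ast u\eta_t\Bigr)\label{eq:c1}\\
&\ge\sum_{t<T}\eta_t\,\E\langle g_t,D_t\rangle\label{eq:c2}\\
&\ge\sum_{t<T}\eta_t\,(\E V_t-2\E e_t)\label{eq:c3}\\
&\ge\sum_{t<T}\eta_t\bigl((1-\rho)\E V_t-\delta_t\bigr).\label{eq:c4}
\end{align}
Line~\eqref{eq:c2} is \eqref{eq:smooth} with $\|D_t\|_{\op}\le1$. For line~\eqref{eq:c3}, apply
\[
as\ge|a|-2|a|\,\mathbf 1\{s\ne\sign(a)\}\qquad(|s|\le1)
\]
to $a=g_{t,ij}$ and $s=\bar S_{t,ij}$, and take expectations, using that $g_t$ is a function of $W_t$. Line~\eqref{eq:c4} is the hypothesis. Add $\sum_{t<T}\eta_t\delta_t$ and divide by $(1-\rho)A_T$.
\end{proof}

\paragraph{A run that attains the bound.}
Take $d=1$, $f(w)=L_\ast w^2/2$, $f^\ast=0$, and $W_0=A_T$, with exact gradients and Frobenius scaling in the solver. The momentum stays positive, so every vote is $+1$ and $W_t=\sum_{t\le s<T}\eta_s$. Thus $e_t=0$ and
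\[
\sum_{t<T}\eta_tV_t=L_\ast\sum_{t\le s<T}\eta_t\eta_s
=\frac{L_\ast}{2}(A_T^2+B_T)=\Delta+\frac{L_\ast B_T}{2}.
\]
The coefficients of $\Delta$ and $L_\ast B_T$ therefore cannot be reduced in general.

\subsection{The cubic polar solver}

For a compact singular value decomposition $X=U\diag(\sigma_1,\ldots,\sigma_r)V^\top$ with $\sigma_1\ge\cdots\ge\sigma_r>0$, let $\polar(X)=UV^\top$.

\begin{theorem}[Cubic Newton--Schulz error]\label{thm:ns}
For such an $X$ and any $\alpha\ge\sigma_1$, define $Y_0=X/\alpha$ and $Y_{k+1}=\frac12Y_k(3I-Y_k^\top Y_k)$. For every $K\ge0$, we have $\|Y_K\|_{\op}\le1$ and
\[
\|Y_K-\polar(X)\|_{\op}\le\bigl(1-\sigma_r^2/\alpha^2\bigr)^{2^K},\qquad
0\le\|X\|_\ast-\langle X,Y_K\rangle\le\frac{r\alpha}{\mathrm e}\Bigl(\frac23\Bigr)^K.
\]
\end{theorem}

\begin{proof}
We have $Y_K=U\diag(y_i)V^\top$, where $y_i$ is the $K$th iterate of $x_i=\sigma_i/\alpha$ under $h(y)=y(3-y^2)/2$. This cubic is nonnegative on $[0,1]$ and satisfies
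\begin{equation}\label{eq:factor}
1-h(y)=(1-y)^2(1+y/2).
\end{equation}
Hence $h$ preserves $[0,1]$, and $\|Y_K\|_{\op}\le1$. Multiplying \eqref{eq:factor} at $y$ and at $-y$ gives $1-h(y)^2\le(1-y^2)^2$. Thus $1-y_i\le1-y_i^2\le(1-x_i^2)^{2^K}$, which is the operator-norm estimate.

On $[0,1]$, the AM--GM inequality gives $(1-y)(1+y/2)^2\le1$. So \eqref{eq:factor} also gives $1-h(y)\le(1-y)^{3/2}$, the inequality of \citet{cheon2020}. With $a=(3/2)^K$, it follows that $1-y_i\le(1-x_i)^a\le\mathrm e^{-ax_i}$. Since $z\mathrm e^{-z}\le1/\mathrm e$,
\[
0\le\|X\|_\ast-\langle X,Y_K\rangle=\alpha\sum_{i=1}^rx_i(1-y_i)
\le\alpha\sum_{i=1}^rx_i\mathrm e^{-ax_i}\le\frac{r\alpha}{\mathrm e\,a}.\qedhere
\]
\end{proof}

\subsection{Momentum with several blocks and biased inputs}

Let $W$ consist of blocks $W^{(\ell)}\in\R^{m_\ell\times n_\ell}$, with inner products summed over blocks. Fix scales $c_\ell>0$ and use the directions $D_t^{(\ell)}=c_\ell\bar S_t^{(\ell)}/\sqrt{m_\ell n_\ell}$. We place the scales in the dual pair of norms
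\[
|H|_c=\max_\ell\|H^{(\ell)}\|_{\op}/c_\ell,\qquad
|G|_\ast=\sum_\ell c_\ell\|G^{(\ell)}\|_\ast,
\]
so that $|D_t|_c\le1$. Replace \eqref{eq:smooth} by $|\nabla f(W)-\nabla f(W')|_\ast\le L|W-W'|_c$. Lines \eqref{eq:c1}--\eqref{eq:c2} hold unchanged in these norms, with $L$ in place of $L_\ast$.

Let $\bar G_t$ and $\bar M_t$ be averages over workers, and let $\mathcal F_t$ be the history before sampling at step $t$. Write $\bar G_t=g_t+b_t+\zeta_t$, where $b_t=\E[\bar G_t\mid\mathcal F_t]-g_t$. Assume $\E[\|\zeta_t^{(\ell)}\|_{\F}^2\mid\mathcal F_t]\le\bar\sigma_\ell^2$ and $\E|b_t|_\ast<\infty$. Put
\[
r_\ell=\min(m_\ell,n_\ell),\qquad
\Sigma_c=\sum_\ell c_\ell\sqrt{r_\ell}\,\bar\sigma_\ell,\qquad
\bar b_T=\frac1T\sum_{t<T}\E|b_t|_\ast.
\]

\begin{theorem}[Stationarity under momentum alignment]\label{thm:momentum}
Use a constant step $\eta>0$. Suppose that $\E\langle\bar M_{t+1},D_t\rangle\ge\kappa\E|\bar M_{t+1}|_\ast-\varepsilon_t$ for $t<T$, with $0<\kappa\le1$ and deterministic $\varepsilon_t\ge0$ of average $\bar\varepsilon_T$. Then
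\begin{align*}
\frac\kappa T\sum_{t<T}\E|g_t|_\ast\le{}&
\frac\Delta{\eta T}+\frac{L\eta}2+\bar\varepsilon_T\\
&+(1+\kappa)\left[\frac\beta{1-\beta}\Bigl(\frac{|g_0|_\ast}T+L\eta\Bigr)
+\bar b_T+\Sigma_c\sqrt{\frac{1-\beta}{1+\beta}}\right].
\end{align*}
\end{theorem}

\begin{proof}
Write $\bar M_{t+1}=g_t+P_t+N_t$, where $N_t=\beta N_{t-1}+(1-\beta)\zeta_t$ and $g_{-1}=P_{-1}=N_{-1}=0$. The momentum update becomes
\[
P_t=\beta P_{t-1}+\beta(g_{t-1}-g_t)+(1-\beta)b_t.
\]
Take norms and sum over $t<T$. Since $|g_{t-1}-g_t|_\ast\le L\eta$ for $t\ge1$,
\begin{equation}\label{eq:drift}
(1-\beta)\sum_{t<T}|P_t|_\ast\le\beta\bigl(|g_0|_\ast+TL\eta\bigr)+(1-\beta)\sum_{t<T}|b_t|_\ast.
\end{equation}
Because $\zeta_t$ is centered given $\mathcal F_t$, we have $\E\|N_t^{(\ell)}\|_{\F}^2\le\beta^2\E\|N_{t-1}^{(\ell)}\|_{\F}^2+(1-\beta)^2\bar\sigma_\ell^2$. This second moment starts at zero, so it never exceeds the fixed point $\bar\sigma_\ell^2(1-\beta)/(1+\beta)$. Using $\|\cdot\|_\ast\le\sqrt{r_\ell}\|\cdot\|_{\F}$ and Jensen's inequality on each block gives
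\begin{equation}\label{eq:noise}
\E|N_t|_\ast\le\Sigma_c\sqrt{(1-\beta)/(1+\beta)}.
\end{equation}
The map $G\mapsto\kappa|G|_\ast-\langle G,D_t\rangle$ is $(1+\kappa)$-Lipschitz in $|\cdot|_\ast$, and its expected value at $\bar M_{t+1}$ is at most $\varepsilon_t$. Hence
\[
\kappa\E|g_t|_\ast\le\E\langle g_t,D_t\rangle+\varepsilon_t+(1+\kappa)\bigl(\E|P_t|_\ast+\E|N_t|_\ast\bigr).
\]
Average over $t<T$ and apply \eqref{eq:c1}--\eqref{eq:c2}, \eqref{eq:drift}, and \eqref{eq:noise}.
\end{proof}

For fixed problem constants, the choices $\eta=\eta_0T^{-3/4}$ and $\beta=1-T^{-1/2}$ make the right-hand side $O(T^{-1/4})$ whenever $\bar\varepsilon_T+\bar b_T=O(T^{-1/4})$.

\subsection{Relationship to the original statements}

Theorem~\ref{thm:main} is Theorem~1 of \citet{mishra2026} with no change of hypotheses or constants. Stopping its proof at \eqref{eq:c3} gives the unconditional part of their Theorem~10. Theorem~\ref{thm:ns} implies their Theorem~11, whose case $X=0$ is immediate.

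With one block and $c_1=1$, Theorem~\ref{thm:momentum} implies their Theorem~13 and its extension to biased inputs, because $\|g_0\|_\ast\le\sqrt{r_1}\|g_0\|_{\F}$ and $\sqrt{r_1}\ge1$.

For several blocks, they assume smoothness with constant $L_\Pi$ in the norms obtained by setting every $c_\ell=1$. This implies our assumption with $L=C^2L_\Pi$, where $C=\max_\ell c_\ell$. Lines \eqref{eq:c1}--\eqref{eq:c3}, with the entries of block $\ell$ weighted by $c_\ell/\sqrt{m_\ell n_\ell}$, then give their joint sign bound. Their Theorem~14 follows from Theorem~\ref{thm:momentum} by enlarging two quantities inside the bracket:
\[
|g_0|_\ast\le\sum_\ell c_\ell\sqrt{r_\ell}\,\|g_0^{(\ell)}\|_{\F},\qquad
L\le CL_\Pi\sum_\ell c_\ell\sqrt{r_\ell}.
\]

\end{document}
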